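# A short proof of strong convergence of an inertial conjugate method for split variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Ma showed that an inertial conjugate method with self-adaptive stepsizes converges strongly to the minimum-norm solution of a consistent split variational inclusion problem in real Hilbert spaces, under suitable parameter conditions and provided that the iterates are bounded. We give a short, self-contained proof of their theorem. It evaluates one inequality along one subsequence, and uses neither a recursion lemma of Xu type nor a two-case analysis based on Maingé's lemma. The same inequality shows that, under the same parameter conditions, the boundedness assumption can be dropped.

**Keywords:** split variational inclusion problem; inertial conjugate method; minimum-norm solution; strong convergence

**Mathematics Subject Classification:** 47H05, 47J20, 47J25

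## 1. Introduction

Let $\chi$ be a real Hilbert space. An operator $G:\chi\to2^\chi$ is *monotone* if $\langle q-q',p-p'\rangle\ge0$ whenever $q\in Gp$ and $q'\in Gp'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. For $\kappa>0$, its resolvent is $J_\kappa^G=(I+\kappa G)^{-1}$.

Given maximal monotone operators $G_1,G_2$ on real Hilbert spaces $\chi_1,\chi_2$ and a bounded linear operator $A:\chi_1\to\chi_2$, the *split variational inclusion problem* (SVIP) asks for a point of

$$S=\{x\in\chi_1:\ 0\in G_1x,\ \ 0\in G_2(Ax)\}. \tag{1.1}$$

The problem comes from the work of Censor et al. [6] and Moudafi [11]. Byrne et al. [5] studied the iteration

$$x_{n+1}=J_\kappa^{G_1}\big(x_n-\ell A^*(I-J_\kappa^{G_2})Ax_n\big),\qquad 0<\ell<2/\|A\|^2, \tag{1.2}$$

which converges weakly when $S\ne\emptyset$. Chuang and Lin [7] obtained a strongly convergent scheme with a vanishing regularization term, a conjugate direction and a projection and contraction step. Zhang and Ma [17] added inertia and a stepsize rule that does not involve $\|A\|$. Their main theorem [17, Theorem 3.1] states that, under the parameter conditions recalled in Section 3, bounded iterates converge strongly to the point of $S$ of least norm.

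The proof in [17], the only one we know of, rests on nine lemmas and has six parts. It follows a standard pattern, also seen in [14]. One derives a recursion

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n \tag{1.3}$$

for the squared error. One then applies a lemma of Xu type [1, 16] if $\{a_n\}$ is eventually monotone, and Maingé's lemma [10] if it is not. The lemmas of Saejung and Yotkaew [13] and of He and Yang [9] package the two cases into one statement, and a related subsequence criterion appears in [3]. With [9] or [13], one still has to establish (1.3) and then check a condition along subsequences.

**Question:** Can the theorem be proved directly, without (1.3) and without these convergence lemmas?

We answer this affirmatively.

- We prove the theorem from a single inequality (Lemma 3.2), evaluated along indices chosen by an elementary rule (Lemma 2.1). Only textbook facts are quoted. The argument needs no upper bound on the contraction coefficient and no comparison of resolvents with different parameters.
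- The proof covers a slightly larger range of parameters (Theorem 3.1). In the notation of Section 3, $\delta<1/2$ is relaxed to $\delta<1$, and $\nu_n/b_n\to t>0$ is relaxed to $\nu_n=O(b_n)$.
- A separate short argument shows that the other hypotheses force the iterates to be bounded (Theorem 3.2).

Section 2 contains the tools, Section 3 the proofs, and Section 4 two special cases. Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $G$ be maximal monotone on $\chi$ and let $\kappa>0$. The following facts are standard; see [4, Chapters 3, 20 and 23].

**(F1)** The maps $J_\kappa^G$ and $I-J_\kappa^G$ are single-valued, everywhere defined and nonexpansive. Moreover, $x-J_\kappa^Gx\in\kappa G(J_\kappa^Gx)$ for every $x$, and $J_\kappa^Gx=x$ if and only if $0\in Gx$.

**(F2)** The set $G^{-1}(0)$ is closed and convex. If $q_n\in Gp_n$, $p_n\rightharpoonup p$ and $q_n\to0$, then $0\in Gp$.

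**(F3)** A nonempty closed convex set $C$ has a unique point $z=P_C0$ of least norm, and $\langle x-z,z\rangle\ge0$ for all $x\in C$.

The next lemma finds indices at which a sequence is not small and hardly decreases. The idea of working at such indices comes from Maingé [10] and Saejung and Yotkaew [13]. Here the decrease is measured against $b_n$, which makes a recursion unnecessary.

**Lemma 2.1.** Let $a_n\ge0$, $b_n>0$, $\sum_n b_n=\infty$ and $\limsup_n a_n>\varepsilon>0$. Then for every $k\ge1$ there is $n_k\ge k$ such that

$$a_{n_k+1}>\varepsilon\qquad\text{and}\qquad a_{n_k}-a_{n_k+1}\le b_{n_k}/k.$$

*Proof.* Some $m\ge k$ satisfies $a_m-a_{m+1}\le b_m/k$, since otherwise summation gives $a_n\to-\infty$. Let $n_k$ be the first $n\ge m$ with $a_{n+1}>\varepsilon$. Either $n_k=m$, or $a_{n_k}\le\varepsilon<a_{n_k+1}$. Both possibilities give the second inequality. □

## 3. Strong convergence

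The following assumptions are in force throughout this section.

**(a1)** The set $S$ is nonempty.

**(a2)** The operators $G_1,G_2$ are maximal monotone, and $A:\chi_1\to\chi_2$ is bounded and linear.

**(a3)** $b_n\in(0,1)$, $b_n\to0$, $\sum_n b_n=\infty$, and $0<\tau_n=o(b_n)$.

We state the method of [17] in lighter notation; our $w_n$ is its $\tilde\varphi_n$.

**Algorithm 1**

**Step 0.** Choose $x_0,x_1\in\chi_1$, $\ell_1>0$ and $\delta\in(0,1)$. Choose sequences $\kappa_n>0$, $\nu_n\in[0,1]$, $\omega_n\in\mathbb R$ and $\phi_n\ge1$ with $\sum_n(\phi_n-1)<\infty$. Put $\Gamma_0=0$ and $F_n=A^*(I-J_{\kappa_n}^{G_2})A$.

**Step 1.** For $n\ge1$, choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\tau_n$, and set

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
\Gamma_n&=-F_nw_n+\omega_n\Gamma_{n-1},\\
y_n&=J_{\kappa_n}^{G_1}\big((1-b_n\ell_n)w_n-\ell_nF_nw_n+\nu_n\Gamma_n\big).
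\end{aligned}\tag{3.1}$$

With $d_n=w_n-y_n$ and $t_n=\langle F_nw_n-F_ny_n,d_n\rangle$, set

$$\ell_{n+1}=\begin{cases}\min\{\delta\|d_n\|^2/t_n,\ \phi_n\ell_n\},&t_n>0,\\ \phi_n\ell_n,&\text{otherwise}.\end{cases}\tag{3.2}$$

**Step 2.** Set

$$L_n=d_n-\ell_n(F_nw_n-F_ny_n),\qquad \mu_n=\frac{\langle d_n,L_n\rangle}{\|L_n\|^2},\qquad x_{n+1}=w_n-\mu_nL_n,\tag{3.3}$$

with $\mu_n=1$ if $L_n=0$.

**Remark 3.1.** The inertial rule of [17, Remark 3.1] is admissible in Step 1. In [17] the algorithm stops when $y_n=w_n$. We let it continue, because such a point need not be a solution. For example, on $\mathbb R$ take $A=I$, $G_1x=x-1$, $G_2=0$, $\kappa_1=1$ and $x_0=x_1=1/(1+b_1\ell_1)$. Then $y_1=w_1\notin S=\{1\}$. Every infinite sequence generated by the method of [17] is also generated by Algorithm 1.

By (F2), $S$ is closed and convex. Put $z=P_S0$ and $K=\|A\|^2+1$. By (F1), each $F_n$ is $K$-Lipschitz, $F_nz=0$ and $J_{\kappa_n}^{G_1}z=z$. Thus Lipschitz continuity of $F_n$ is not an extra hypothesis.

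**Lemma 3.1.** The stepsizes $\ell_n$ converge to some $\ell\in(0,\infty)$. There is $c>0$ such that, for all large $n$,

$$\langle d_n,L_n\rangle\ge c\|d_n\|^2\qquad\text{and}\qquad\mu_n\ge c.$$

*Proof.* Since $t_n\le K\|d_n\|^2$, rule (3.2) gives

$$\min\{\delta/K,\ell_n\}\le\ell_{n+1}\le\phi_n\ell_n.$$

Hence $\ell_n\ge\min\{\delta/K,\ell_1\}$, and $\ell_n/\prod_{j<n}\phi_j$ is nonincreasing. The product converges, so $\ell_n\to\ell\in(0,\infty)$, as in [12].

Rule (3.2) also gives $\ell_{n+1}t_n\le\delta\|d_n\|^2$. Therefore, for large $n$,

$$\langle d_n,L_n\rangle\ge\Big(1-\frac{\delta\ell_n}{\ell_{n+1}}\Big)\|d_n\|^2\ge\frac{1-\delta}{2}\|d_n\|^2,\qquad \|L_n\|\le(1+2\ell K)\|d_n\|.$$

Take $c=(1-\delta)/\big(2(1+2\ell K)^2\big)$. □

Define

$$r_n=(I-J_{\kappa_n}^{G_2})Ay_n,\qquad e_n=\ell_nw_n-\frac{\nu_n}{b_n}\Gamma_n,\qquad u_n=L_n-\ell_nA^*r_n-b_ne_n.$$

Then $F_ny_n=A^*r_n$ and $y_n=J_{\kappa_n}^{G_1}(w_n-\ell_nF_nw_n-b_ne_n)$. Also $u_n=w_n-\ell_nF_nw_n-b_ne_n-y_n$. So (F1) yields

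$$u_n/\kappa_n\in G_1y_n,\qquad r_n/\kappa_n\in G_2(Ay_n-r_n).\tag{3.4}$$

The next lemma is the usual projection and contraction estimate [8, 15] (see also [2, 7, 17]), except that the residual $r_n$ is retained.

**Lemma 3.2.** For all large $n$,

$$c\|d_n\|^2+2\ell_n\|r_n\|^2+2b_n\langle y_n-z,e_n\rangle\le\frac{\|w_n-z\|^2-\|x_{n+1}-z\|^2}{\mu_n}.\tag{3.5}$$

*Proof.* By (3.4), monotonicity and $z\in S$, we have $\langle y_n-z,u_n\rangle\ge0$ and $\langle Ay_n-r_n-Az,r_n\rangle\ge0$. Since $L_n=u_n+\ell_nA^*r_n+b_ne_n$, it follows that

$$\langle y_n-z,L_n\rangle\ge\ell_n\|r_n\|^2+b_n\langle y_n-z,e_n\rangle.$$

By (3.3), the right side of (3.5) equals

$$2\langle w_n-z,L_n\rangle-\mu_n\|L_n\|^2=\langle d_n,L_n\rangle+2\langle y_n-z,L_n\rangle.$$

Now apply Lemma 3.1. □

The following theorem contains [17, Theorem 3.1].

**Theorem 3.1.** Assume (a1)–(a3) and $\kappa_n\ge\kappa>0$ for all $n$. Suppose also that

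(a) $\omega_n\to0$ and $\nu_n=O(b_n)$;

(b) the sequence $\{x_n\}$ generated by Algorithm 1 is bounded.

Then $x_n\to z=P_S0$.

*Proof.* ***Part 1.*** *Boundedness of the auxiliary sequences.* We have $\|w_n-x_n\|\le\tau_n$ and

$$\|\Gamma_n\|\le K\|w_n-z\|+|\omega_n|\,\|\Gamma_{n-1}\|,\qquad \|y_n-z\|\le(1+\ell_nK)\|w_n-z\|+b_n\|e_n\|.\tag{3.6}$$

Since $|\omega_n|\le1/2$ for large $n$, the sequences $\{w_n\}$, $\{\Gamma_n\}$, $\{e_n\}$ and $\{y_n\}$ are bounded, in this order.

***Part 2.*** *Choice of a subsequence.* Suppose that $a_n=\|x_n-z\|^2$ does not tend to $0$. Fix $0<\varepsilon<\limsup_n a_n$ and take the indices $n_k$ of Lemma 2.1. For the rest of the proof, $n$ runs through these indices only.

Since $\|w_n-z\|^2=a_n+o(b_n)$ and $\mu_n\ge c$, inequality (3.5) gives

$$c\|d_n\|^2+2\ell_n\|r_n\|^2+2b_n\langle y_n-z,e_n\rangle\le o(b_n).$$

The third term tends to $0$, so the first two do as well. Discarding the first two terms and dividing by $b_n$ bounds the inner product. Thus

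$$d_n\to0,\qquad r_n\to0,\qquad\limsup\,\langle y_n-z,e_n\rangle\le0.\tag{3.7}$$

***Part 3.*** *Passage to the limit.* By (3.1), (3.3) and the Cauchy–Schwarz inequality,

$$\|\Gamma_n\|\le\|A\|\,\|r_n\|+K\|d_n\|+|\omega_n|\,\|\Gamma_{n-1}\|,\qquad\|x_{n+1}-w_n\|\le\|d_n\|.\tag{3.8}$$

Hence $\Gamma_n\to0$ and $e_n-\ell y_n\to0$. So (3.7) gives $\limsup\langle y_n-z,y_n\rangle\le0$. Also $L_n\to0$, and therefore $u_n\to0$.

Pass to a further subsequence with $y_n\rightharpoonup\bar y$. Then $Ay_n-r_n\rightharpoonup A\bar y$. Since $\kappa_n\ge\kappa$, (3.4) and (F2) show that $\bar y\in S$. By (F3),

$$\limsup\|y_n-z\|^2=\limsup\,\langle y_n-z,y_n\rangle-\langle\bar y-z,z\rangle\le0.$$

Finally, $\|x_{n+1}-y_n\|\le2\|d_n\|\to0$. Thus $a_{n+1}\to0$ along this subsequence, which contradicts $a_{n+1}>\varepsilon$. □

**Remark 3.2.** The derivation of [17, (3.12)] uses the bound $\ell_{n+1}\|F_nw_n-F_ny_n\|\le\delta\|d_n\|$, whereas rule (3.2) controls only the inner product $t_n$. The proof above does not use that bound.

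Theorem 3.1 is now proved. The next result is a supplement, obtained by evaluating (3.5) at the indices where the error reaches a new maximum.

**Theorem 3.2.** Assume (a1)–(a3), $\kappa_n\ge\kappa>0$, $\omega_n\to0$ and $\nu_n=O(b_n)$. Then the sequence $\{x_n\}$ generated by Algorithm 1 is bounded, and hence converges strongly to $P_S0$.

*Proof.* Suppose that $\{x_n\}$ is unbounded, and put $s_n=\|x_{n+1}-z\|$. Infinitely many $n$ satisfy $s_n\ge\|x_j-z\|$ for all $j\le n$, and $s_n\to\infty$ along them. Let $n$ run through these indices only.

Choose $j_0$ such that $|\omega_j|\le1/2$ for $j>j_0$. Induction on $j$ in (3.6) gives

$$\|\Gamma_j\|\le\max_{i\le j_0}\|\Gamma_i\|+2K\big(s_n+\sup_i\tau_i\big)\qquad(j\le n).$$

Thus $w_n$, $\Gamma_{n-1}$, $\Gamma_n$, $e_n$ and $y_n$ all have norm $O(s_n)$. The right side of (3.5) is at most $\big((s_n+\tau_n)^2-s_n^2\big)/c=o(b_ns_n^2)$. Dividing (3.5) by $s_n^2$ and arguing as for (3.7), we obtain

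$$\|d_n\|+\|r_n\|=o(s_n),\qquad\limsup\frac{\langle y_n-z,e_n\rangle}{s_n^2}\le0.$$

By (3.8), $\|\Gamma_n\|=o(s_n)$ and $\|x_{n+1}-w_n\|=o(s_n)$. Since also $\|z\|=o(s_n)$,

$$y_n-z=(x_{n+1}-z)+o(s_n),\qquad e_n=\ell\,(x_{n+1}-z)+o(s_n).$$

Therefore $\langle y_n-z,e_n\rangle/s_n^2\to\ell>0$, a contradiction. So $\{x_n\}$ is bounded, and Theorem 3.1 applies. □

## 4. Applications

Theorem 3.2 also removes the boundedness assumption from [17, Corollaries 4.1 and 4.2]. In this section $A$ is bounded and linear, (a3) holds, $\kappa_n\ge\kappa>0$, $\omega_n\to0$ and $\nu_n=O(b_n)$.

### 4.1. Split minimization problems

**Corollary 4.1.** Let $f$ and $g$ be proper, lower semicontinuous convex functions on $\chi_1$ and $\chi_2$. Suppose that

$$S=\{x\in\operatorname{argmin}f:\ Ax\in\operatorname{argmin}g\}\neq\emptyset.$$

Then Algorithm 1, with $\operatorname{prox}_{\kappa_nf}$ and $\operatorname{prox}_{\kappa_ng}$ in place of the two resolvents, converges strongly to $P_S0$.

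*Proof.* The subdifferentials $\partial f$ and $\partial g$ are maximal monotone. Their zeros are the minimizers, and their resolvents are the proximal maps [4]. Apply Theorem 3.2. □

### 4.2. Split feasibility problems

**Corollary 4.2.** Let $C\subset\chi_1$ and $Q\subset\chi_2$ be closed convex sets with $S=C\cap A^{-1}(Q)\ne\emptyset$. Then Algorithm 1, with the projections $P_C$ and $P_Q$ in place of the two resolvents, converges strongly to $P_S0$.

*Proof.* Apply Corollary 4.1 to the indicator functions of $C$ and $Q$. □

## 5. Conclusions

The convergence theorem of Zhang and Ma follows from inequality (3.5) along the indices of Lemma 2.1. The quadratic terms of that inequality place the weak cluster points in $S$, and the regularization term forces strong convergence to $P_S0$. Under the same parameter conditions, the inequality also rules out unbounded iterates.
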